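# Standardized ℓ₁ Penalized Least Squares: Risk Bounds for Every Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well ℓ₁ penalized least squares predicts at a new input when the variables are standardized by their empirical norms and nothing is assumed about their distribution. The answer depends on the shape of the noise law. With Gaussian noise the truncated minimizer satisfies a resolvability bound for every design. For $p$ variables, a bounded target of ℓ₁ norm $V$ and noise level $\sigma\le1$, its worst-case risk has exact order $\min\{1,V(\log p)^{3/2}/(\sigma\sqrt n)\}$, which grows as the noise shrinks. With uniform noise the order is $n^{-1/4}$, up to logarithms. If the noise has an atom, the worst-case risk does not tend to zero, even when the target is one of the variables. Greedy pursuit on the same criterion, stopped early, has risk at most of order $V\sqrt{\log p/n}$ in all these cases.

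## 1 Introduction

Suppose we observe $Y_i=f^*(X_i)+\varepsilon_i$ for $i=1,\dots,n$, and fit a combination $f_\theta=\sum_h\theta_hh$ from a dictionary $\mathcal H$ by minimizing

$$L(\theta)=\|Y-f_\theta\|_n^2+2\lambda\sum_h|\theta_h|\,\|h\|_n,\tag{1.1}$$

where $\|h\|_n^2=\frac1n\sum_ih(X_i)^2$. This is the Lasso [17] with columns scaled to unit norm.

Luo [14, Theorem 2.2.1] bounds the risk of the minimizer at the observed inputs by an index of resolvability. Because the weights are empirical norms, that bound needs no condition on the dictionary. Section 2.1 of [14] adds in passing that random design results follow. The same work computes the minimizer by greedy pursuit. In its density setting, where the weights are supremum norms, it gives the $k$ step fit a risk bound that improves with $k$ [14, Theorem 1.3.3].

These statements raise a question. Does the minimizer of (1.1) predict well at a new input for *every* design, or can it be harmful to finish the computation?

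The random design bounds for the Lasso that we know all restrict the variables. They assume bounds or envelope conditions [4, 7, 8], Gaussian designs [12], or moment equivalence [16]. The bounds of [10] use weights that also control the variables at future inputs. Theory free of design assumptions exists for truncated least squares [9, 15]. It also exists for greedy algorithms, through the work of Barron, Cohen, Dahmen and DeVore [3]. In those results the statistician controls the number of terms, whereas a minimizer of (1.1) may have $n$ terms.

We show that the noise decides the question. For a bounded target of fixed ℓ₁ norm, with $p$ a sufficiently large power of $n$ and the usual order of $\lambda$, the worst-case risks are as follows.

| Noise | Exact minimizer | Stopped pursuit (upper bound) |
|---|---|---|
| $N(0,\sigma^2)$, $\sigma\le1$ | $\min\{1,(\log p)^{3/2}/(\sigma\sqrt n)\}$ | $\sqrt{\log p/n}$ |
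| Uniform | $n^{-1/4}$, up to logarithms | $\sqrt{\log p/n}$ |
| Any law with an atom | constant | $\sqrt{\log p/n}$ |

The middle column is our contribution. The last column follows the argument of [3, 10].

Our upper bound counts the selected terms through the degrees of freedom identity of [19, 21]. Bellec and Zhang [5] used this identity to study the size of the Lasso model, and [6] bounds that size under sparse eigenvalue conditions. We bound it by the resolvability, for any design. Our lower bounds make the Lasso select many variables and then give each one a rare gross error, as in the cellwise contamination model of [1]. Spiky columns were used in [13] to defeat sparse recovery. Here the harm comes from columns whose spikes are absent from the sample.

Section 2 describes the estimators and section 3 states the results. Proofs are in section 4, with two lemmas deferred to the appendix.

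## 2 Model and Algorithm

The inputs are i.i.d. from an arbitrary law $P$, and $\|\cdot\|$ is the $L_2(P)$ norm. We assume $|f^*|\le B$ and predict with $Tf$, the truncation of $f$ to $[-B,B]$. The dictionary has at most $p$ measurable functions, where $p\ge n$. They need not be integrable.

The errors are i.i.d., independent of the inputs, and satisfy $\mathbb Ee^{s\varepsilon}\le e^{\sigma^2s^2/2}$ for all $s$. We write $\|\theta\|_1=\sum_h|\theta_h|\|h\|$ and $\|\theta\|_{1,n}=\sum_h|\theta_h|\|h\|_n$, with $0\cdot\infty=0$. For $\lambda>0$ put

$$\lambda_n=5\sigma\sqrt{\frac{\log 2p}{n}},\qquad R=\inf_\theta\left\{\|f_\theta-f^*\|^2+2\lambda\|\theta\|_1\right\}+\frac{8\sigma^2}{n}.$$

A vector $\theta$ minimizes (1.1) exactly when its residual $r=Y-f_\theta$ satisfies

$$|\langle h,r\rangle_n|\le\lambda\|h\|_n\ \text{ for all }h,\qquad \langle h,r\rangle_n=\lambda\|h\|_n\operatorname{sgn}\theta_h\ \text{ if }\theta_h\ne0.\tag{2.1}$$

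All minimizers have the same residual, namely the projection of $Y$ on the polyhedron defined by the inequalities in (2.1); see [19]. Hence adding variables that satisfy these inequalities strictly does not change the set of minimizers.

We call a minimizer *basic* if its active columns are linearly independent on the sample. A basic minimizer always exists. Our upper bound holds for any measurable choice of one, and our lower bounds hold for all minimizers.

The ℓ₁ penalized greedy pursuit (LPGP) starts from zero. Each step rescales the current fit and adjusts one standardized variable, so the $k$ step fit $\hat f_k=f_{\hat\theta_k}$ has at most $k$ terms. By [10] and [14, Theorems 3.2.1 and 3.2.3], LPGP and its exact and extended variants satisfy

$$L(\hat\theta_k)\le L(\theta)+\frac{4\|\theta\|_{1,n}^2}{k+1}\qquad\text{for all }\theta.\tag{2.2}$$

For worst-case statements we take $B=1$. Let $\mathcal P(p,V)$ consist of all triples $(P,\mathcal H,f^*)$ with $|\mathcal H|\le p$, $|f^*|\le1$, and $f^*=f_\theta$ for some $\|\theta\|_1\le V$. Constants $c,C>0$ are absolute unless stated otherwise.

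## 3 Risk Analysis

If the noise has a density $\varphi$, its Stein kernel [18] is $\tau(x)=\varphi(x)^{-1}\int_x^\infty u\varphi(u)\,du$. Define

$$\psi(R)=\inf_{t>0}\left\{R/t+\mathbb P(\tau(\varepsilon)<t)\right\}.$$

**Theorem 3.1.** *Suppose the noise has a density and $\lambda\ge\lambda_n$. For every design and every sample size, a basic minimizer $\hat f$ has on average at most $n\psi(R)$ terms, and*

$$\mathbb E\|T\hat f-f^*\|^2\le48R+CB^2\log(2p)\left\{\psi(R)+\frac1n\right\}.$$

*For $N(0,\sigma^2)$ noise this gives*

$$\mathbb E\|T\hat f-f^*\|^2\le C\left(1+\frac{B^2\log2p}{\sigma^2}\right)R.\tag{3.1}$$

*For any bounded density, $\psi(R)\le C_\varphi\sqrt R$, with $C_\varphi$ depending only on the density.*

Only the variables used to approximate $f^*$ enter $R$, and they enter through second moments alone. The remaining variables are arbitrary. The stopped pursuit has a bound of the same generality that does not need a density.

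**Theorem 3.2.** *For $\lambda\ge\lambda_n$ and $k\ge1$,*

$$\mathbb E\|T\hat f_k-f^*\|^2\le C\inf_\theta\left\{\|f_\theta-f^*\|^2+\lambda\|\theta\|_1+\frac{\|\theta\|_1^2}{k}\right\}+C\,\frac{\sigma^2+B^2k\log2p}{n}.$$

Take $0<\sigma\le1$, $V\ge1$, $\log p\le n$ and $\lambda=\lambda_n$. On $\mathcal P(p,V)$, the choice $k=\lceil V\sqrt{n/\log2p}\,\rceil$ gives risk at most of order $V\sqrt{\log p/n}$. The bound (3.1) is larger by the factor $(\log p)/\sigma$. This loss is real, and a larger penalty does not remove it, even one chosen with knowledge of $f^*$.

**Theorem 3.3.** *Let the noise be $N(0,\sigma^2)$ with $0\le\sigma\le1$. Let $n$ exceed an absolute constant, $n^4\le p\le\exp(n^{1/4})$, $V\ge2$, and let $\lambda_0\ge\lambda_n$ be positive. There is a member of $\mathcal P(p,V)$ for which, with probability at least $c$, every minimizer for every $\lambda\ge\lambda_0$ satisfies*

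$$\|T\hat f-f^*\|^2\ge c\min\left\{1,\frac{V(\log p)^{3/2}}{\sigma\sqrt n}\right\}.$$

For $\sigma=0$ the minimum is read as 1. For $\sigma>0$ and $\lambda=\lambda_n$, the theorem matches (3.1) jointly in $n$, $p$, $V$ and $\sigma$, since the truncated loss never exceeds 4.

Lighter noise tails make matters worse. The next result shows that $\psi$ gives the right power of $n$ for a family of bounded laws.

**Theorem 3.4.** *Let the noise have density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$, where $\alpha>0$. Take $\sigma=1$, $\lambda=\lambda_n$, and $p=n^a$ for a fixed integer $a\ge5$. With $\nu=\alpha/(2\alpha+2)$, a basic minimizer satisfies, for large $n$,*

$$c\,n^{-\nu}\le\sup_{\mathcal P(p,1)}\mathbb E\|T\hat f-f^*\|^2\le C\,n^{-\nu}(\log n)^{3/2}.$$

*The constants depend on $\alpha$ and $a$.*

Uniform noise has $\nu=1/4$, which by Theorem 3.1 is the worst exponent for a bounded density. An atom destroys uniform consistency altogether.

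**Theorem 3.5.** *Suppose the noise is not identically zero and has an atom. There are $a,c>0$, depending on the noise law, such that the following holds for large $n$ and $p\ge n^a$. For some member of $\mathcal P(p,1)$ with $f^*\in\mathcal H$, with probability at least $c$, every minimizer for every $\lambda\ge\lambda_n$ satisfies*

$$\|T\hat f-f^*\|^2\ge c.$$

This covers random signs and Gaussian noise rounded to a grid. By (2.2), limit points of the pursuit are minimizers. In this example its risk is therefore $O(\sqrt{\log p/n})$ after about $\sqrt{n/\log p}$ steps at $\lambda=\lambda_n$, and it rises to a constant as the algorithm converges. Thus the term that grows with $k$ cannot be deleted from Theorem 3.2.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Let $b=0$ if $|\langle h,\varepsilon\rangle_n|\le\frac\lambda2\|h\|_n$ for all $h$, and let $b=\|\varepsilon\|_n$ otherwise. Given the inputs, the second case has probability at most

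$$2p\,e^{-n\lambda^2/(8\sigma^2)}\le(2p)^{-2}.\tag{4.1}$$

Since $\mathbb E\varepsilon^4\le16\sigma^4$, Cauchy–Schwarz gives $\mathbb Eb^2\le2\sigma^2/n$.

Fix $\theta$ with $\|\theta\|_1<\infty$. Put $\Delta=\hat f-f_\theta$, $e=\|f_\theta-f^*\|_n$ and $W=\langle\varepsilon,\Delta\rangle_n$. Then

$$W\le\tfrac\lambda2\big(\|\hat\theta\|_{1,n}+\|\theta\|_{1,n}\big)+b\|\Delta\|_n.\tag{4.2}$$

By (2.1), $\langle r,\Delta\rangle_n\ge\lambda(\|\hat\theta\|_{1,n}-\|\theta\|_{1,n})$. Substituting $r=\varepsilon+f^*-f_\theta-\Delta$ gives

$$W\ge\|\Delta\|_n^2-e\|\Delta\|_n+\lambda\big(\|\hat\theta\|_{1,n}-\|\theta\|_{1,n}\big).$$

Subtract this from twice (4.2), and use $(2b+e)\|\Delta\|_n\le4b^2+e^2+\frac12\|\Delta\|_n^2$. We obtain

$$W+\tfrac12\|\Delta\|_n^2\le e^2+2\lambda\|\theta\|_{1,n}+4b^2.\tag{4.3}$$

We next relate $\mathbb EW=\mathbb E\langle\varepsilon,\hat f\rangle_n$ to the number $\hat k$ of terms. Condition on the inputs. As a function of $Y$, the fitted vector is the identity minus the projection on a polyhedron. It is Lipschitz, and almost everywhere its Jacobian $J$ is an orthogonal projection matrix.

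A small move of $Y$ within the span of the active columns can be absorbed by their coefficients without disturbing (2.1). So $J$ is the identity on that span, and $\operatorname{tr}J\ge\hat k$.

Let $\omega(x)=\mathbb E[\varepsilon1\{\varepsilon>x\}]\ge0$. For nondecreasing Lipschitz $g$, Fubini's theorem gives

$$\mathbb E\,\varepsilon g(\varepsilon)=\int\omega(x)g'(x)\,dx\ge\mathbb E\,\tau(\varepsilon)g'(\varepsilon).$$

Applying this to each fitted value as a function of its own error yields

$$n\,\mathbb EW\ge\mathbb E\sum_i\tau(\varepsilon_i)J_{ii}\ge0.$$

Take expectations in (4.3), use $\mathbb E\|h\|_n\le\|h\|$, and minimize over $\theta$. It follows that

$$\mathbb E\sum_i\tau(\varepsilon_i)J_{ii}\le nR,\qquad\mathbb E\|\hat f-f^*\|_n^2\le6R.$$

Since $0\le J_{ii}\le1$, we have $J_{ii}\le\tau(\varepsilon_i)J_{ii}/t+1\{\tau(\varepsilon_i)<t\}$. Thus $\mathbb E\hat k\le n\psi(R)$, and Lemma 6.1 gives the risk bound.

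For Gaussian noise $\tau=\sigma^2$, so $\psi(R)\le R/\sigma^2$. Also $1/n\le R/\sigma^2$, which proves (3.1).

For any density, $\omega(x)\ge\mathbb P(\varepsilon>x)\,\mathbb E[\varepsilon\mid\varepsilon>0]$ when $x\ge0$, and symmetrically when $x<0$. The distribution function evaluated at $\varepsilon$ is uniform. For bounded $\varphi$ we therefore get

$$\mathbb P(\tau(\varepsilon)<t)\le\mathbb P(\omega(\varepsilon)<t\|\varphi\|_\infty)\le C_\varphi t.$$

Taking $t=\sqrt R$ proves the last claim. □

### 4.2 Proof of Theorem 3.2

Inequality (4.2) holds for any coefficient vector in place of $\hat\theta$. Put $d=\|\hat f_k-f^*\|_n$. Expanding the squares in (2.2) and applying (4.2) gives

$$d^2\le e^2+3\lambda\|\theta\|_{1,n}+2b(d+e)+\frac{4\|\theta\|_{1,n}^2}{k+1}.$$

Use $2b(d+e)\le\frac12d^2+e^2+3b^2$ and take expectations. Minkowski's inequality gives $\mathbb E\|\theta\|_{1,n}^2\le\|\theta\|_1^2$. Lemma 6.1 with $\hat k\le k$ completes the proof. □

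### 4.3 Proof of Theorem 3.3

The three lower bounds share a setup. The input falls in four regions $A,D,E,F$ with probability $1/4$ each, and $f^*=1_A$. We write $P_nA$ for the fraction of the sample in $A$, and $\rho=\langle1_A,r\rangle_n$.

We build a base dictionary $\mathcal G$ of bounded functions equal to 1 on $A$ and 0 on $E$. With probability bounded below, it will have the following property for all $\lambda$ under consideration:

$$\text{every minimizer over }\mathcal G\text{ with }\textstyle\sum_g\theta_g\ge\frac12\text{ has at least }K\text{ nonzero coefficients.}\tag{$*$}$$

Lemma 6.2 then replaces each variable not needed to represent $f^*$ by $m$ contaminated copies. It converts $(*)$ into a loss of order $\min\{1,K\log m/n\}$.

For the present theorem let $\kappa=V/2$, $m=\lfloor\sqrt p\rfloor$ and $N=m-2$. Let $\xi_1,\dots,\xi_N$ be coordinates of the input that are independent random signs on $D$ and zero elsewhere. The base dictionary consists of the proxies $1_A+\kappa\xi_j$ and the pair $1_A\pm2\kappa1_F$. The pair represents $f^*$ with ℓ₁ norm $\frac12\sqrt{1+4\kappa^2}\le V$. For a small absolute $c_1$, set

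$$K=\left\lfloor c_1\min\left\{\frac{\kappa\sqrt{n\log p}}{\sigma},\frac{n}{\log p}\right\}\right\rfloor.$$

*The sample.* Let $\Gamma$ be the empirical Gram matrix of the $\xi_j$, and let $z_j=\langle\xi_j,\varepsilon\rangle_n$. The following hold with probability tending to one.

1. Each region has frequency $\frac14+o(1)$, and $|\langle1_F,\varepsilon\rangle_n|\le\lambda_0/10$.
2. Each principal submatrix of $\Gamma$ of order at most $2K$ is within $1/20$ of $(P_nD)I$ in operator norm. This is the restricted isometry property of sign matrices [2], valid when $K\log N/n$ is below a small constant.
3. Zero is in the convex hull of the sample vectors $\xi_j$. Their orthogonal hyperplanes cut space into at most $(N+1)^n$ regions. By sign symmetry, as in [20], failure has probability at most $(N+1)^n2^{-N}$.

We also claim that, with probability at least $\frac12-o(1)$, there is $x\ge0$ with

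$$\#\{j:z_j\ge x\}\ge2K,\quad\#\{j:z_j\le-x\}\ge2K,\quad\sum_j(|z_j|-x)_+^2\le\frac{CK\sigma^2}{n\log p}.\tag{4.4}$$

For $\sigma=0$ take $x=0$. Otherwise condition on the regions and the errors. The $z_j$ are then i.i.d. weighted sums of signs, with variance $s^2$, say.

For a sum of independent signs with weights satisfying $\sum a_i^2=1$, the upper tail at $u\ge0$ is

$$\{1-\Phi(u)\}\big\{1+O\big((1+u)^3\textstyle\sum|a_i|^3\big)\big\},$$

provided $u^3\sum|a_i|^3\le1$ [11]. With probability tending to one, $s^2\le\sigma^2/n$ and our normalized weights have $\sum|a_i|^3\le C/\sqrt n$. Hence $\mathbb P(z_j\ge su)$ is within a factor 2 of $1-\Phi(u)$ for $0\le u\le2\sqrt{\log p}$. By Hoeffding's inequality, with probability tending to one no $|z_j|$ exceeds $2s\sqrt{\log p}$.

Define $x=su_0$ by $N\{1-\Phi(u_0)\}=8K$. Since $K\le n\le p^{1/4}$, we have $c\log p\le u_0^2\le\log p$. Each count in (4.4) is binomial with mean at least $4K$, and $K\to\infty$. Using $1-\Phi(u_0+u)\le e^{-u_0u}\{1-\Phi(u_0)\}$, we also have

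$$\mathbb E\sum_j(|z_j|-x)_+^2\,1\{|z_j|\le2s\sqrt{\log p}\}\le64Ks^2\int_0^\infty ue^{-u_0u}du=\frac{64Ks^2}{u_0^2}.$$

Markov's inequality proves the claim.

*The minimizers.* First minimize over the proxies alone. They share the empirical norm $\beta=(P_nA+\kappa^2P_nD)^{1/2}$. Averaging (2.1) with the weights from item 3 gives $|\rho|\le\lambda\beta$. The residual on $F$ is $\varepsilon$, so

$$|\langle1_A\pm2\kappa1_F,r\rangle_n|\le\lambda(\beta+\kappa/5)<\lambda\|1_A\pm2\kappa1_F\|_n.$$

The last step uses item 1 and $\frac12(\sqrt{1+4\kappa^2}-\sqrt{1+\kappa^2})\ge0.4\kappa$. Thus no base minimizer uses the pair.

Suppose a minimizer has fewer than $K$ nonzero coefficients. Write $|\theta|_2$ for its Euclidean norm, and put

$$y_j=\langle\xi_j,r\rangle_n=z_j-\kappa(\Gamma\theta)_j.$$

By (2.1), positive coefficients occur only where $y_j$ is largest, and negative ones only where it is smallest.

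Choose $K$ inactive indices with $z_j\ge x$. By item 2, one of them has $|(\Gamma\theta)_j|\le|\theta|_2/(20\sqrt K)$. Hence $\max_jy_j\ge x-\kappa|\theta|_2/(20\sqrt K)$, and the same bound holds for $-\min_jy_j$. Since $\sum|\theta_j|\le\sqrt K|\theta|_2$,

$$\sum_j\theta_jz_j-\kappa\,\theta^T\Gamma\theta=\sum_j\theta_jy_j\ge x\sum_j|\theta_j|-\frac\kappa{20}|\theta|_2^2.$$

Items 1 and 2 give $\theta^T\Gamma\theta\ge\frac3{20}|\theta|_2^2$. Therefore $\frac\kappa{10}|\theta|_2^2\le\sum_j|\theta_j|(|z_j|-x)_+$. By Cauchy–Schwarz and (4.4),

$$\sum_j|\theta_j|\le\sqrt K|\theta|_2\le\frac{CK\sigma}{\kappa\sqrt{n\log p}}\le Cc_1<\frac12.$$

This proves $(*)$ for all $\lambda\ge\lambda_0$. Apply Lemma 6.2, leaving the pair uncontaminated. □

### 4.4 Proof of Theorem 3.4

Here $\tau(x)=(1-x^2)/(2\alpha)$, so $\mathbb P(\tau(\varepsilon)<t)\le Ct^\alpha$ and $\psi(R)\le CR^{\alpha/(\alpha+1)}$. Since $R\le C\sqrt{\log n/n}$, Theorem 3.1 gives the upper bound.

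For the lower bound, split $D$ into $n^3$ equally likely cells $D_j$. Let $\mathcal G$ consist of $1_A$ and the functions $1_A+\kappa1_{D_j}$, where $\kappa=1/(4\lambda)$. Put

$$\delta=(\kappa/n)^{1/(\alpha+1)},\qquad K=\lfloor c_1n\delta^\alpha\rfloor,$$

with $c_1\le1/2$ small in terms of $\alpha$. For large $n$ we have $\delta<1/2$. With probability tending to one, $P_nA\ge1/16$, no cell holds two observations, and at least $K$ observations in $D$ have $\varepsilon_i>1-\delta$.

Let $\beta_0^2=P_nA$ and $\beta_1^2=P_nA+\kappa^2/n$. Let $\theta_i$ be the coefficient of the cell holding observation $i$, so that $r_i=\varepsilon_i-\kappa\theta_i$. Put $t=(n/\kappa)(\lambda\beta_1-\rho)$. By (2.1), $\theta_i>0$ exactly when $\varepsilon_i>t$, and then $\kappa\theta_i=\varepsilon_i-t$.

Suppose fewer than $K$ coefficients are nonzero. Then $t>1-\delta$. If a function equal to $1_A$ on the sample had a positive coefficient, we would have $\rho=\lambda\beta_0$. This would give $t\le\lambda\kappa/(2\beta_0)\le1/2$, which is impossible.

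So only occupied cells have positive coefficients, each less than $\delta/\kappa$. The sum of all coefficients is less than $K\delta/\kappa\le1/2$, which proves $(*)$.

Apply Lemma 6.2 with $m=n$, leaving $1_A$ uncontaminated. The resulting loss is at least $c(\log n)(n\log n)^{-\nu}\ge cn^{-\nu}$. □

### 4.5 Proof of Theorem 3.5

We arrange the variables as the leaves of a binary tree. At each node the minimizer follows the branch favored by the noise, and it follows both branches when the noise is tied. An atom makes ties frequent.

Let the atom have mass $\pi$. Set $s_0=\pi^2/200$, $d=\lceil\log n/\log(1+s_0)\rceil$ and $M=n/(4d)$. Split $D$ into equally likely regions $D_1,\dots,D_d$.

For each node $u\in\{\pm1\}^{l-1}$, $l\le d$, let $\xi_u$ be a coordinate of the input that vanishes outside $D_l$. On $D_l$ these coordinates are independent. Each takes the values $\pm1$ with probability $1/(2M)$ apiece and is otherwise zero.

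For small $t>0$ put $\eta_l=t^{4^l}$. The base dictionary consists of $1_A$ and the leaves

$$g_w=1_A+\Big(t+\sum_{l=1}^dw_l\eta_l^3\Big)1_F+\sum_{l=1}^dw_l\eta_l\,\xi_{(w_1,\dots,w_{l-1})},\qquad w\in\{\pm1\}^d.$$

Its size is polynomial in $n$. The law of the sample does not depend on $t$.

Call a node $u$ *tied* if $\|\xi_u\|_n>0$ and $\langle\xi_u,\varepsilon\rangle_n=0$. Let $S_0$ consist of the root. Each $u\in S_{l-1}$ contributes to $S_l$

- the child with the sign of $\langle\xi_u,\varepsilon\rangle_n$, if this is nonzero;
- the child $u+$, if $\|\xi_u\|_n=0$;
- both children, if $u$ is tied.

A node $u\in S_l$ *collides* if $\xi_u$ and $\xi_{u'}$ are nonzero at a common observation for some other $u'\in S_l$. A node of $S_l$ is *good* if none of its strict ancestors collides.

*Good nodes carry mass.* Fix a sample with $P_nA>0$ and $\gamma=\langle1_F,\varepsilon\rangle_n>0$, and let $t\to0$. Consider all minimizers with $\lambda\ge\lambda_n$ and coefficient sum at least $1/2$. The inequality $L(\theta)\le L(0)$ bounds $r$, $\theta$ and $\lambda$. All error terms below are therefore uniform over these minimizers.

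Some coefficient is positive, and every base function is $1_A+O(t)$. By (2.1), for small $t$ every base function has positive inner product with $r$, so no coefficient is negative.

Put $Q(g)=\langle g,r\rangle_n-\lambda\|g\|_n$. This is nonpositive, and it vanishes for active $g$. Since $Q(g_w)-Q(1_A)=t\gamma+O(t^2)>0$, the function $1_A$ is inactive. Let $v_u$ be the sum of the coefficients of the leaves below $u$. The root has mass at least $1/2$.

Let $u$ have depth $l-1$, write $\eta=\eta_l$, and take leaves $w$ below $u+$ and $w'$ below $u-$. Then $g_w-g_{w'}=2\eta\xi_u+2\eta^31_F+O(\eta^4)$. The regions are disjoint, so the empirical norms of the two leaves differ by $O(t\eta^3)$. Hence

$$Q(g_w)-Q(g_{w'})=2\eta\langle\xi_u,r\rangle_n+2\eta^3(\gamma+O(t)),\tag{4.5}$$

where, summing over nodes of depth $l-1$,

$$\langle\xi_u,r\rangle_n=\langle\xi_u,\varepsilon\rangle_n-\eta\sum_{u'}(v_{u'+}-v_{u'-})\langle\xi_u,\xi_{u'}\rangle_n.$$

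If $u$ is not tied, (4.5) shows that every leaf below the rejected child has $Q<0$. By induction, nodes outside the sets $S_l$ have zero mass.

If $u\in S_{l-1}$ is tied and does not collide, the right side of (4.5) is

$$-2\eta^2(v_{u+}-v_{u-})\|\xi_u\|_n^2+O(\eta^3).$$

When the two masses differ, choose an active leaf below the heavier child. Its $Q$ is maximal, which forces $|v_{u+}-v_{u-}|=O(\eta)$.

By induction, for small $t$ each good node of depth $l$ has mass at least $3^{-l}/2$. Thus the number of nonzero coefficients is at least the number of good nodes at any one depth.

*There are many good nodes.* Condition on the regions and the errors. By the central limit theorem and binomial tail bounds, the following event has probability $\frac12-o(1)$: $P_nA>0$, $\gamma>0$, and each $D_l$ holds at most $2M$ observations, of which at least $\pi M/2$ have error equal to the atom. Work on this event.

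The sample vectors $\xi_u$ are now independent, and identically distributed within a level. A tie occurs if $\xi_u$ has exactly two nonzero entries, of opposite signs, both at errors equal to the atom. So a node of depth $l-1$ is tied with probability

$$s_l\ge\frac{\pi M}2\Big(\frac{\pi M}2-1\Big)\frac{(1-1/M)^{2M}}{4M^2}\ge s_0$$

for large $n$.

The branching process $|S_l|$ has mean $\mu_l=\prod_{j\le l}(1+s_j)$. The martingale $|S_l|/\mu_l$ has variance at most

$$\sum_j\frac{\mu_{j-1}s_j}{\mu_j^2}\le\sum_j\Big(\frac1{\mu_{j-1}}-\frac1{\mu_j}\Big)\le1.$$

Hence $\mathbb E|S_l|^2\le2\mu_l^2$, and the Paley–Zygmund inequality gives $\mathbb P(|S_l|\ge\mu_l/2)\ge1/8$.

Two given nodes share an observation with probability at most $2/M$. The set $S_j$ is independent of the vectors attached to depth $j$, so it has on average at most $4\mu_j^2/M$ colliding nodes. Each has on average at most $2\mu_l/\mu_{j+1}$ descendants in $S_l$. The expected number of nodes in $S_l$ that are not good is therefore at most

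$$\frac{8\mu_l}M\sum_{j<l}\mu_j\le\frac{8\mu_l^2}{Ms_0}.$$

Take the first $l$ with $\mu_l\ge Ms_0/1024$. It exists because $\mu_d\ge n$, and for large $n$ it has $\mu_l\le Ms_0/512$. By Markov's inequality, the probability that $\mu_l/4$ or more nodes fail to be good is at most $1/16$.

So with conditional probability at least $1/16$ there are at least $K=\lfloor Ms_0/4096\rfloor$ good nodes. Here $K\ge cn/\log n$.

For each such sample, $(*)$ holds for all $\lambda\ge\lambda_n$ once $t$ is small enough. We can therefore fix a nonrandom $t$ for which this has probability at least $1/64$. Lemma 6.2 with $m=n$, leaving $1_A$ uncontaminated, completes the proof. □

## 5 Summary

Empirical norm weights remove all design assumptions from the risk at the observed inputs. At a new input, the worst-case risk is governed by how many variables the minimizer selects. Noise with a density limits that number through the index of resolvability, and noise with an atom does not. The resulting rate is exact up to constants for Gaussian noise, and up to logarithms for the symmetric beta laws. Stopping the pursuit limits the number of terms directly.

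The lower bounds are worst-case statements. They use very large rare values in variables that the target does not need, and Theorem 3.5 also uses widely separated scales. We have not treated singular continuous noise.

## 6 Appendix

**Lemma 6.1.** *Any estimator $\hat f$ that combines $\hat k$ members of $\mathcal H$, with $\hat k$ possibly random, satisfies*

$$\mathbb E\|T\hat f-f^*\|^2\le8\,\mathbb E\|\hat f-f^*\|_n^2+CB^2(1+\mathbb E\hat k)\frac{\log2p}n.$$

*Proof.* We use the following consequence of [9, Theorems 9.4, 9.5 and 11.2], derived there in the proof of Theorem 11.3. There is an absolute $C_0$ such that, for any $P$, any linear space $\mathcal F$ of dimension at most $k$, and any $u>0$,

$$\mathbb P\Big\{\sup_{f\in\mathcal F}\big(\|Tf-f^*\|^2-8\|Tf-f^*\|_n^2\big)>u\Big\}\le\exp\Big\{C_0(k+1)\log2n-\frac{nu}{C_0B^2}\Big\}.$$

Apply it to the at most $p^k$ spans of $k$ members of $\mathcal H$, with

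$$u=\frac{C_0B^2}n\{(C_0+2)(k+1)\log2p+s\}.$$

Summed over all spans and all $k\ge0$, the probabilities are at most $e^{-s}$. Integrate over $s>0$, and note that truncation does not increase the empirical error. □

**Lemma 6.2.** *In the setup of section 4.3, let $\mathcal G_0\subset\mathcal G$ have at most two members. Suppose*

$$n\le m\le e^n,\qquad m|\mathcal G|\le p,\qquad|\mathcal G|e^{-\sqrt m}\to0.$$

*Let $\Lambda\subset\mathbb R$ be closed, with a positive minimum that is at least $\lambda_n$. Suppose that, with probability at least a constant $c_0$, property $(*)$ holds for all $\lambda\in\Lambda$, where $K\ge4$.*

*Then for large $n$ there is a dictionary of at most $p$ functions on an enlarged input space, containing $\mathcal G_0$, with the following property. With probability at least $c_0/2$, every minimizer for every $\lambda\in\Lambda$ satisfies*

$$\|T\hat f-f^*\|^2\ge c\min\{1,K\log m/n\}.$$

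*Proof.* Fix a sample with $P_nA>0$ on which $(*)$ holds. Consider the pairs $(\lambda,\theta)$ in which $\lambda\in\Lambda$ and $\theta$ is a base minimizer with coefficient sum at least $1/2$. This set is closed, and it is bounded because $L(\theta)\le L(0)$.

The $K$th largest $|\theta_g|$ is continuous and positive on this compact set. We can therefore choose a nonrandom $\delta>0$ such that, with probability at least $3c_0/4$, all these minimizers have $K$ coefficients of size at least $\delta$.

Put $q=(\log m)/(4n)$. Add input coordinates $Z_{g,j}$, for $g\in\mathcal G\setminus\mathcal G_0$ and $j\le m$, that vanish outside $E$. On $E$ they are independent, equal to $\pm1$ with probability $q/2$ each and otherwise zero. The new dictionary consists of $\mathcal G_0$ and the copies $g+HZ_{g,j}$, where

$$H>\max\{m/\delta,\ 2\sqrt n\max_g\|g\|_\infty\}.$$

Call a copy *clean* if its $Z$ vanishes on the sample. Given the regions, the copies are clean independently, each with probability at least $(1-q)^n\ge m^{-1/2}$. So every $g\notin\mathcal G_0$ has a clean copy, except with probability $|\mathcal G|e^{-\sqrt m}$.

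As in (4.1), except with probability $(2p)^{-2}$, every $Z$ satisfies $|\langle Z,\varepsilon\rangle_n|\le\frac\lambda2\|Z\|_n$ for all $\lambda\in\Lambda$. For large $n$, these events and the one defining $\delta$ hold together with probability at least $c_0/2$. Work on their intersection.

A base residual equals $\varepsilon$ on $E$. A copy that is not clean has $\|Z\|_n\ge n^{-1/2}$, and hence

$$|\langle g+HZ,r\rangle_n|\le\lambda\|g\|_n+\tfrac\lambda2H\|Z\|_n<\lambda H\|Z\|_n\le\lambda\|g+HZ\|_n.$$

So no minimizer uses such a copy. Adding the coefficients of the clean copies of each $g$ does not increase the criterion, and thus turns any minimizer into a base minimizer.

If the coefficient sum is less than $1/2$, then $\hat f<1/2$ on $A$ and the loss is at least $1/16$.

Otherwise at least $K-2$ copies have coefficients of size at least $\delta/m$. At a new input in $E$, the target is zero and $\hat f=H\sum\theta_{g,j}Z_{g,j}$ is a sum of independent symmetric terms. With probability at least $1-(1-q)^{K-2}$, one of these terms has size at least 1. Given the sizes of all the terms, symmetry then gives $|\hat f|\ge1$ with probability at least $1/2$. The loss is therefore at least

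$$\tfrac18\{1-(1-q)^{K-2}\}\ge c\min\{1,Kq\}.\qquad\square$$
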